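# Instance-Optimal Margin Bounds with Partial Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Chuang et al. bound the generalization gap of a Lipschitz classifier by the $k$-variance of its features, the expected Wasserstein-1 distance between two independent samples. In this work, we replace that distance by the *$k$-deficiency*, the fraction of one sample that cannot be matched to nearby points of the other. The resulting margin bound implies the $k$-variance bound with the same constants. It needs no global Lipschitz constant, and it has a version computed from the training set by maximum flows. For $d$-dimensional features, it turns a complexity term $V\asymp m^{-1/d}$ into $O(V^{d/2})$, or into $O(V^d)$ at the price of a constant factor on the margin loss. We also prove that the bound is optimal for every distribution: up to constant factors and an additive confidence term, it matches any valid bound for Lipschitz classifiers whose gap term is concave and nondecreasing in the margin loss.

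## 1 Introduction

A useful generalization bound for deep networks should reflect the geometry of the learned features, and it should be possible to evaluate it on training data. Chuang, Mroueh, Greenewald, Torralba and Jegelka [5] obtained such a bound from optimal transport. For a fixed encoder, their main theorem reads

$$R(f)\le \hat R_{\gamma,m}(f)+\sum_{c}p_c\,\frac{L_c}{\gamma}\,\mathrm{Var}_{m_c}(\nu_c)+\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{1}$$

Here $R$ is the test error and $\hat R_{\gamma,m}$ is the $\gamma$-margin loss on $m$ training points. Class $c$ has probability $p_c$, sample size $m_c$, feature distribution $\nu_c$ and margin Lipschitz constant $L_c$. The $k$-variance $\mathrm{Var}_k$ [17] is the expected cost of matching two independent samples of size $k$.

This cost charges every displacement, however short. It therefore decays like $m^{-1/d}$ for $d$-dimensional features, and later Wasserstein bounds have the same rate [10, 22]. Yet a displacement of length at most $\gamma/L_c$ cannot carry a point of margin greater than $\gamma$ across the decision boundary.

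In this work, we make these short displacements free and count only the mass that cannot be moved by them. We also allow each training point to receive $\lambda\ge1$ times its own mass, which leads to fast rates. The resulting quantity controls the worst-case generalization gap from both sides, one distribution at a time.

Our contributions are as follows:

- We prove a margin bound based on the $k$-deficiency that implies (1), and its analogue for every Wasserstein-$q$ distance (Theorem 4, Corollary 5).
- We give an empirical version with a fast rate. It holds at all scales at once and allows unbounded features (Theorem 7).
- We show that the deficiency is instance-optimal (Theorem 8, Corollary 9), and that it can need exponentially fewer samples than bounds based on Wasserstein-1 costs or on partitions (Proposition 12).

## 2 Related Work

**Margin Bounds from Optimal Transport.** Margin bounds are classically derived from Rademacher complexity [12]. Von Luxburg and Bousquet [19] and Gottlieb et al. [8] treat Lipschitz classifiers on metric spaces. After [5], Hou et al. [10] localized the Lipschitz constant on a partition, Yu et al. [22] studied the intrinsic dimension of embeddings, and Park et al. [15] extended (1) to transductive learning. Kozdoba and Mannor [13] certify the gap of a Lipschitz class by matching the two halves of a sample. All of these works use Wasserstein-1 costs. Beck et al. [2] allow general costs, but they transport distributions over hypotheses.

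**Robustness and Missing Mass.** Robustness bounds [21, 11] compare frequencies on a partition into cells of small diameter. The work closest to ours is by Maurer [14], who bounds the error of interpolating smooth predictors by the mass lying far from the sample. The expectation of this missing mass is the endpoint $\lambda\ge k$ of our deficiency. Maurer suggests a union bound over subsets to allow training errors. We treat them through transport, which keeps coefficient one on the margin loss and admits matching lower bounds.

**Threshold Costs and Matchings.** Transport with a threshold cost goes back to Strassen [18]. It has been used between classes to compute adversarial risk [4, 16], and to define ambiguity sets in robust training [3]. Inflating one marginal appears in domain adaptation [20]. Two of our proofs adapt existing ideas. Lemma 13 is a counterpart, for the opposite tail, of the bicriterion concentration inequality of Alon et al. [1]. Lemma 15 extends the Fair-Bias online matching rule of Gupta et al. [9] to partial transport with capacities.

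## 3 Partial Transport and $k$-Deficiency

Let $\nu$ be a distribution of labeled features $(z,c)\in\mathbb R^d\times\{1,\dots,K\}$, with $K\ge2$, class probabilities $p_c$ and class-conditional laws $\nu_c$. We consider two ways of drawing a *sample of size $k$*:

- *i.i.d. sampling* draws one block of $k$ independent points from $\nu$;
- *stratified sampling* draws a block of $k_c=p_ck$ independent points from each class, where the $k_c$ are assumed to be integers.

The number of blocks is denoted by $J$, so $J=1$ or $J=K$. Statements hold for both schemes unless one is named. Samples are indexed families, so repeated points count separately. We write $\nu_T$ for the empirical measure of $T$.

Fix radii $r=(r_1,\dots,r_K)$. Two labeled points are *close* if they have the same label $c$ and their features are at distance at most $r_c$. For probability measures $\alpha,\beta$ and a capacity $\lambda\ge1$, a *plan* is a nonnegative measure on close pairs whose marginals are at most $\alpha$ and $\lambda\beta$, respectively. Let

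$$D_\lambda(\alpha,\beta)=1-\sup\{\text{total mass of }\pi:\ \pi\text{ is a plan}\}.$$

**Definition 1 ($k$-deficiency).** For independent samples $T,\tilde T$ of size $k$,

$$\mathrm{Def}_{k,\lambda}=\mathbb E\,D_\lambda(\nu_{\tilde T},\nu_T).$$

For $\lambda=1$, this is the expected fraction of points left out by a maximum matching of close pairs. To compare it with the $k$-variance, let $\mathrm{Var}_{k,q}(\nu_c)$ be the expectation of $\mathcal W_q^q$ between the empirical measures of two independent $k$-point samples from $\nu_c$. Thus $\mathrm{Var}_k=\mathrm{Var}_{k,1}$.

**Lemma 2.** *Under stratified sampling,*

$$\mathrm{Def}_{k,\lambda}\le\mathrm{Def}_{k,1}\le\sum_cp_c\inf_{q\ge1}\frac{\mathrm{Var}_{k_c,q}(\nu_c)}{r_c^{\,q}}.$$

Our analysis rests on a dual formula. For $I\subseteq T$, let $A_T(I)$ be the set of labeled points that are close to no point of $T\setminus I$.

**Lemma 3 (Duality).** *For every probability measure $\alpha$ and every family $T$ of $k$ points,*

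$$D_\lambda(\alpha,\nu_T)=\max_{I\subseteq T}\Big[\alpha(A_T(I))-\frac{\lambda|I|}{k}\Big].$$

## 4 Generalization Bounds with Partial Transport

As in [5], a hypothesis consists of a fixed encoder $\phi:\mathcal X\to\mathbb R^d$ and a measurable predictor $f=(f_1,\dots,f_K)$. From now on, $\nu$ is the law of $(\phi(x),y)$. The margin and the risk are

$$\rho_f(z,c)=f_c(z)-\max_{c'\ne c}f_{c'}(z),\qquad R(f)=\nu(\rho_f\le0).$$

The training set $S$ is a sample of size $m$, and $\hat R_{\gamma,m}(f)=\nu_S(\rho_f\le\gamma)$.

### 4.1 Margin Bounds with $k$-Deficiency

Call a training point $(z,c)$ *fragile* if $\rho_f(z',c)\le0$ for some $z'\in\phi(\mathcal X)$ with $\|z-z'\|\le r_c$. The *geometric margin loss* $\hat R^{\rm geo}_{r,m}(f)$ is the fraction of fragile training points. If $\rho_f(\cdot,c)$ is $L_c$-Lipschitz on $\phi(\mathcal X)$ and $r_c=\gamma/L_c$, a fragile point has margin at most $\gamma$. In that case

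$$\hat R^{\rm geo}_{r,m}(f)\le\hat R_{\gamma,m}(f). \tag{2}$$

**Theorem 4 (Deficiency Margin Bound).** *Fix radii $r$, a capacity $\lambda\ge1$ and a size $k\le m$. With probability at least $1-\delta$, every predictor $f$ satisfies*

$$R(f)\le\frac{\lambda m}{k}\Big(\hat R^{\rm geo}_{r,m}(f)+\varepsilon\Big)+\mathrm{Def}_{k,\lambda},$$

*where*

$$\varepsilon=\min\left\{\sqrt{\frac{\log(1/\delta)}{2m}},\ \ \frac{\log(1/\delta)}{m-k}+\frac{J}{4m}\right\}$$

*and the second entry is infinite if $k=m$.*

We outline the argument here; all proofs are in Appendix A. If $I$ is the set of fragile points, every error of $f$ lies in $A_S(I)$. The gap of every predictor is therefore bounded by a single maximum of the form in Lemma 3. This maximum can only decrease when a point is added to the sample. We use $k$ points to bound its mean by the deficiency, and the other $m-k$ points to offset its fluctuations.

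Taking $k=m$ and $\lambda=1$, and applying (2) and Lemma 2, gives the following.

**Corollary 5.** *Fix $\gamma,L_1,\dots,L_K>0$. Under stratified sampling, with probability at least $1-\delta$, every $f$ with $\mathrm{Lip}(\rho_f(\cdot,c))\le L_c$ for all $c$ satisfies*

$$R(f)\le\hat R_{\gamma,m}(f)+\sum_cp_c\inf_{q\ge1}\Big(\frac{L_c}{\gamma}\Big)^{q}\mathrm{Var}_{m_c,q}(\nu_c)+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

The choice $q=1$ is (1). Here we read (1) as it is proved in [5], with a separate sample from each class and with constants $L_c$ that hold for the whole hypothesis class. Appendix B shows that (1) is false without either condition.

### 4.2 Gradient-Normalized Margins

The experiments of [5] replace $L_c$ by the largest gradient norm on the training set, and the error of this substitution is left open there. Theorem 4 avoids the global constant, since it inspects $f$ only near the training points. Any sound robustness certificate at those points can be used. In particular, gradients suffice for smooth predictors.

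**Lemma 6.** *Let $(z,c)$ be fragile.*

*(a) If $\tilde\rho_f(\cdot,c)$ is $L_c$-Lipschitz and has the same sign as $\rho_f(\cdot,c)$, then $\tilde\rho_f(z,c)\le L_cr_c$.*

*(b) If each $h_{c'}=f_c-f_{c'}$ has a $\beta$-Lipschitz gradient on the ball of radius $r_c$ around $z$, then $h_{c'}(z)\le r_c\|\nabla h_{c'}(z)\|+\beta r_c^2/2$ for some $c'\ne c$.*

Part (a) applies to the gradient-normalized margin [7], so Theorem 4 also implies the gradient-normalized bound of [5].

### 4.3 Estimating the $k$-Deficiency

Let $m=2k$, and split $S$ by a fixed rule into two samples $S_1,S_2$ of size $k$. Define

$$B_{r,\lambda}(f)=\lambda\hat R^{\rm geo}_{r,m}(f)+\tfrac12\big[D_\lambda(\nu_{S_2},\nu_{S_1})+D_\lambda(\nu_{S_1},\nu_{S_2})\big].$$

The second term is an unbiased estimate of $\mathrm{Def}_{k,\lambda}$ and requires two maximum flow computations. The predictor may be trained on all of $S$.

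**Theorem 7 (Empirical Bound).**

*(a) For fixed $r$ and $\lambda$, with probability at least $1-\delta$, every $f$ satisfies*

$$R(f)\le B_{r,\lambda}(f)+\sqrt{\log(1/\delta)/m}.$$

*(b) Let $\epsilon_m=\frac2m\log\frac{m^2}{\delta}$. With probability at least $1-\delta$, simultaneously for all common radii $r_1=\dots=r_K=r>0$, all $\lambda\ge1$ and all $f$,*

$$R(f)\le B_{r,\lambda}(f)+\sqrt{2\epsilon_mB_{r,\lambda}(f)}+2\epsilon_m.$$

The empirical bound of [5] contains a term proportional to $L_c/\gamma$ times the diameter of the features. No such term appears here. In part (b), the scale and the capacity may be chosen after training. The encoder may also be selected from a countable family with prior weights $P(\phi)$, if $\delta$ is replaced by $\delta P(\phi)$.

## 5 Measuring the Worst-Case Gap with $k$-Deficiency

We now ask whether a different complexity measure could do substantially better. In this section sampling is i.i.d., $\mathcal F_L$ is the class of all predictors whose margins are $L$-Lipschitz, and every radius equals $r=\gamma/L$. For samples of size $j$, define

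$$\mathrm{Gap}_{j,\lambda}=\mathbb E\sup_{f\in\mathcal F_L}\big[R(f)-\lambda\hat R_{\gamma,j}(f)\big],\qquad \eta_j=\mathbb E\min_{f\in\mathcal F_L}\hat R_{\gamma,j}(f).$$

The first quantity is the smallest mean that the remainder in any uniform bound $R\le\lambda\hat R_{\gamma,j}+\text{remainder}$ can have. The second is the best attainable margin loss. It vanishes when the class supports are more than $2r$ apart. As in [5], ties count as errors.

**Theorem 8 (Two-Sided Bounds).** *For every distribution $\nu$, every $k$ and every $\lambda\ge1$:*

*(a)* $\displaystyle \mathrm{Gap}_{k,1}\le\mathrm{Def}_{k,1}\le\frac Kk\sum_{j=1}^k\mathrm{Gap}_{j,1}$;

*(b)* $\displaystyle \mathrm{Gap}_{k,\lambda}\le\mathrm{Def}_{k,\lambda}\le\frac1k\sum_{j=1}^k\mathrm{Gap}_{j,\lambda}+\lambda\eta_k$;

*(c)* $\mathrm{Def}_{k,\,\lambda k/(k-j)}\le\mathrm{Gap}_{j,\lambda}+\lambda\eta_j$ *for $1\le j<k$.*

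By (a), for any $a\in(0,1)$, the worst-case gap is $O(k^{-a})$ if and only if the deficiency is. No constant depends on the dimension, and both sides use the same margin $\gamma$. This matters because halving the margin can multiply covering numbers by $2^d$.

Part (c) lets the empirical bound compete with a bound that was designed with full knowledge of $\nu$.

**Corollary 9 (Instance Optimality).** *Let $h:[0,1]\to[0,\infty)$ be continuous, concave and nondecreasing. Suppose that, with probability at least $1-\delta$ over a sample of size $j$ from $\nu$,*

$$R(f)\le\hat R_{\gamma,j}(f)+h\big(\hat R_{\gamma,j}(f)\big)\quad\text{for all }f\in\mathcal F_L.$$

*Let $f_S\in\mathcal F_L$ be the output of any learning rule on $m$ points, and let $t=\mathbb E\hat R_{\gamma,m}(f_S)$. If $m=4j$, then*

$$\mathbb E\inf_{\lambda\ge1}B_{r,\lambda}(f_S)\le3\,\big(t+h(t)\big)+\delta.$$

*If $\eta_j=0$, the same holds for every $m=2k>2j$, with $k/(k-j)$ in place of $3$.*

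The hypothesis covers additive bounds such as (1), for which $h$ is constant. It also covers fast-rate bounds such as $h(t)=\sqrt{at}+b$.

## 6 Analysis: Concentration of Representations and Rates

### 6.1 Clustered and Connected Features

We next quantify the gain over (1), beginning with the clustered and low-dimensional features considered in [5].

**Proposition 10 (Clusterable Measures).** *Suppose that $\nu$ gives mass at least $1-\tau$ to a union of $N$ measurable sets, in each of which all pairs are close. Then*

$$\mathrm{Def}_{k,1}\le\tau+\sqrt{\frac N{2k}},\qquad \mathrm{Def}_{k,2}\le\tau+\frac{5N}{4k}.$$

With $k=m/2$ and $\lambda=2$, Theorem 4 becomes

$$R(f)\le4\hat R^{\rm geo}_{r,m}(f)+\tau+\frac{2.5N+J+8\log(1/\delta)}{m}.$$

For example, let the classes be equally likely and uniform on unit cubes of dimension $d\ge3$, and let $\gamma\le L$. The complexity term of (1) is $V\asymp(L/\gamma)(m/K)^{-1/d}$ [6], with constants depending on $d$. We can take $N\lesssim K(L/\gamma)^d$, so the two deficiencies are $O(V^{d/2})$ and $O(V^d)$.

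These two rates can also be obtained from a suitable fixed partition. The next two propositions go beyond what such a partition gives.

**Proposition 11 (Connected Measures).** *Suppose that sampling is stratified and each $\nu_c$ has compact connected support. Then $\mathrm{Def}_{k,1}\le Ce^{-ak}$, with $C,a>0$ depending on $\nu$ and $r$. In contrast, $\liminf_k\sqrt k\,\mathrm{Var}_k(\nu_c)>0$ unless $\nu_c$ is a point mass.*

### 6.2 High-Dimensional Features

The deficiency can be small even when the features have no low-dimensional structure.

**Proposition 12 (Spherical Classes).** *Suppose that sampling is stratified, each $\nu_c$ is uniform on a unit sphere in $\mathbb R^d$, and $r_c=\sqrt2$. Then, for every $d\ge2$:*

*(a) $\mathrm{Def}_{k,1}\le\sqrt{K/k}$;*

*(b) the expected transport cost between two $k$-point samples of $\nu_c$ is at least $1-\sqrt{2\log(k+1)/d}$, even for the truncated cost $\min\{1,\|z-z'\|/r_c\}$;*

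*(c) every measurable set of diameter at most $r_c$ has $\nu_c$-mass at most $2^{-d/2}$.*

At this scale, the complexity term in (1) stays above $1/2$ until $m=e^{\Omega(d)}$. So does a Wasserstein-1 certificate in the style of [13], even after truncation. A partition into cells of diameter $r_c$ needs at least $2^{d/2}$ cells. Theorem 4 certifies a gap of $\xi$ from $O\big((K+\log(1/\delta))/\xi^2\big)$ samples in every dimension.

## 7 Conclusion

We have introduced the $k$-deficiency, a transport cost that strengthens the $k$-variance margin bound and tracks the worst-case gap of Lipschitz classifiers on every distribution. As in [5], the encoder is fixed or paid for by a union bound. Our optimality results concern bounds that see the predictor only through its Lipschitz constant and margin loss, so additional structure may still help. We have not run experiments. Natural next steps are (1) to test the deficiency as a predictor of generalization in trained networks, and (2) to treat encoders fitted on the same sample without a union bound.

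## Appendix A: Proofs

We write $\ell=\log(1/\delta)$. We denote the one-sample deficiency by $u_{k,\lambda}=\mathbb E D_\lambda(\nu,\nu_T)$, where $T$ is a sample of size $k$.

If a random variable $X$ has mean $-a\le0$ and variance $\sigma^2$, then

$$\mathbb EX_+=\tfrac12(\mathbb E|X|-a)\le\tfrac12\big(\sqrt{\sigma^2+a^2}-a\big)\le\min\Big\{\frac\sigma2,\frac{\sigma^2}{4a}\Big\}. \tag{3}$$

A sample point that is close to an error of $f$ is fragile. Hence

$$R(f)\le\nu(A_T(I))\quad\text{whenever $I$ contains the fragile points of $T$.} \tag{4}$$

### A.1 Proofs of Lemmas 2, 3 and 6

*Proof of Lemma 2.* Raising $\lambda$ enlarges the set of plans, which gives the first inequality. For the second, choose an exponent $q$ for each class $c$ and an optimal $\mathcal W_q$ coupling of its two empirical measures. By Markov's inequality, pairs at distance greater than $r_c$ have mass at most $\mathcal W_q^q/r_c^q$. Delete these pairs and add the couplings with weights $p_c$. The result is a plan, and taking expectations completes the proof. ∎

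*Proof of Lemma 3.* For $U\subseteq T$, let $C_U$ be the set of points that are close to exactly the members of $U$. Build a finite network with three kinds of arcs:

- from the source to each $U$, with capacity $\alpha(C_U)$;
- from $U$ to each $i\in U$, with infinite capacity;
- from each $i\in T$ to the sink, with capacity $\lambda/k$.

A plan induces a flow of equal mass, with the mass at a repeated point split evenly among its copies. Conversely, a flow induces a plan by spreading its mass over each $C_U$ in proportion to $\alpha$.

A finite cut that contains the sink arcs of exactly the set $I$ must contain the source arc of every $U\not\subseteq I$, and these arcs suffice. Their total capacity is $\lambda|I|/k+1-\alpha(A_T(I))$. The max-flow min-cut theorem gives the formula, and shows that an optimal plan exists. ∎

Under both sampling schemes $\mathbb E\nu_{\tilde T}=\nu$. Lemma 3 and Jensen's inequality therefore give

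$$u_{k,\lambda}\le\mathrm{Def}_{k,\lambda}. \tag{5}$$

*Proof of Lemma 6.* Take $z'$ with $\|z-z'\|\le r_c$ and $\rho_f(z',c)\le0$. For (a), we have $\tilde\rho_f(z,c)\le\tilde\rho_f(z',c)+L_cr_c\le L_cr_c$. For (b), some $c'\ne c$ has $h_{c'}(z')\le0$. Taylor's theorem gives $h_{c'}(z')\ge h_{c'}(z)-r_c\|\nabla h_{c'}(z)\|-\beta r_c^2/2$. ∎

### A.2 Proof of the Margin Bound

**Lemma 13 (Thinning).** *Let $S=(w_1,\dots,w_m)$ have independent entries. Let $Z$ be a bounded measurable symmetric function of finite families, with $0\le Z(T)-Z(T\cup\{w\})\le1$ for all $T$ and $w$. Form $S^\theta$ by keeping each entry independently with probability $\theta$. If $s>0$ and $\theta s\le1-e^{-s}$, then*

$$\mathbb P\big(Z(S)>\mathbb EZ(S^\theta)+x\big)\le e^{-sx}.$$

*Proof.* Let $S^\theta_{>i}$ consist of the retained entries with index above $i$, and put

$$H_i=\mathbb E\big[Z(\{w_1,\dots,w_i\}\cup S^\theta_{>i})\mid w_1,\dots,w_i\big].$$

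Then $H_0=\mathbb EZ(S^\theta)$ and $H_m=Z(S)$.

Condition on $w_1,\dots,w_{i-1}$. Set $a=\mathbb EZ(\{w_1,\dots,w_{i-1}\}\cup S^\theta_{>i})$ and $g=a-H_i\in[0,1]$. Splitting according to whether $w_i$ is retained gives $H_{i-1}=a-\theta\,\mathbb Eg$. By convexity, $e^{-sg}\le1-(1-e^{-s})g$. Therefore

$$\mathbb Ee^{sH_i}\le e^{sa}\big(1-(1-e^{-s})\mathbb Eg\big)\le e^{sa-s\theta\mathbb Eg}=e^{sH_{i-1}}.$$

Iterating gives $\mathbb Ee^{sZ(S)}\le e^{sH_0}$, and Markov's inequality completes the proof. ∎

*Proof of Theorem 4.* For a family $T$ of any size, define

$$Z(T)=\max_{I\subseteq T}\Big[\frac k\lambda\,\nu(A_T(I))-|I|\Big].$$

For $I\subseteq T\cup\{w\}$ we have $A_{T\cup\{w\}}(I)\subseteq A_T(I\setminus\{w\})$, so $Z(T\cup\{w\})\le Z(T)$. For $I\subseteq T$ we have $A_{T\cup\{w\}}(I\cup\{w\})=A_T(I)$, so $Z(T\cup\{w\})\ge Z(T)-1$.

By (4), every $f$ satisfies

$$R(f)\le\frac\lambda k\big(m\hat R^{\rm geo}_{r,m}(f)+Z(S)\big).$$

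Let $m_b$ and $k_b$ be the sizes of block $b$ in samples of sizes $m$ and $k$. Let $S'$ consist of the first $k_b$ points of each block of $S$. Lemma 3 gives $\frac\lambda k\mathbb EZ(S')=u_{k,\lambda}$. By (5), it suffices to show that $Z(S)\le\mathbb EZ(S')+m\varepsilon$ with probability at least $1-\delta$. The two entries of the minimum defining $\varepsilon$ are deterministic, so we may treat them separately.

For the first entry, replacing one point changes $Z(S)$ by at most $1$. Indeed, both values lie in $[Z_0-1,Z_0]$, where $Z_0$ is the value with that point removed. McDiarmid's inequality gives $Z(S)\le\mathbb EZ(S)+\sqrt{m\ell/2}$ with probability at least $1-\delta$. Monotonicity gives $\mathbb EZ(S)\le\mathbb EZ(S')$.

For the second entry, let $s=(m-k)/m$ and $\theta=1-s/2$. Then $\theta s=s-s^2/2\le1-e^{-s}$. By Lemma 13, with probability at least $1-\delta$,

$$Z(S)\le\mathbb EZ(S^\theta)+\frac{m\ell}{m-k}.$$

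Block $b$ retains $M_b\sim\mathrm{Bin}(m_b,\theta)$ points. These counts are independent of the points, so in law we may take the retained points to be the first $M_b$ of the block. Adding $(k_b-M_b)_+$ points to each block then produces a family containing $S'$. Thus

$$\mathbb EZ(S^\theta)\le\mathbb EZ(S')+\sum_b\mathbb E(k_b-M_b)_+.$$

Since $k_b=(1-s)m_b$, the variable $k_b-M_b$ has mean $-(1-\theta)m_b$ and variance $\theta(1-\theta)m_b$. By (3), each of the $J$ summands is at most $1/4$. ∎

### A.3 Proof of the Empirical Bound

*Proof of Theorem 7.* Let $j_1$ be the number of fragile points in $S_1$, and let $B_1=\lambda j_1/k+D_\lambda(\nu_{S_2},\nu_{S_1})$. Define $B_2$ by exchanging the halves. Then $B_{r,\lambda}(f)=(B_1+B_2)/2$.

(a) Let $X_1=D_\lambda(\nu,\nu_{S_1})-D_\lambda(\nu_{S_2},\nu_{S_1})$, and define $X_2$ symmetrically. By (4) and Lemma 3, $R(f)\le B_i+X_i$ for every $f$ and for $i=1,2$.

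Given $S_1$, let $A=A_{S_1}(I)$ attain the maximum in Lemma 3 for $\alpha=\nu$. Then $X_1\le\nu(A)-\nu_{S_2}(A)$, so Hoeffding's lemma gives $\mathbb Ee^{sX_1}\le e^{s^2/(8k)}$ for $s>0$. The same bound holds for $X_2$, and by convexity for $(X_1+X_2)/2$. This average therefore exceeds $x$ with probability at most $e^{-2kx^2}=e^{-mx^2}$.

(b) Put $\Gamma(b)=b+\sqrt{2\epsilon_mb}+2\epsilon_m$. Suppose an average of $k$ independent Bernoulli variables has mean $q>\Gamma(b)$. By Chernoff's inequality, it is at most $b$ with probability at most

$$e^{-k(q-b)^2/(2q)}\le e^{-k\epsilon_m}=\delta/m^2. \tag{6}$$

Condition on $S_1$. Making the radius explicit, define

$$\Psi(r,j)=\max_{|I|\le j}\nu\big(A^r_{S_1}(I)\big),\qquad\hat\Psi(r,j)=\max_{|I|\le j}\nu_{S_2}\big(A^r_{S_1}(I)\big).$$

Fix $i,j\in\{0,\dots,k-1\}$. The set $\mathcal R=\{r:\Psi(r,j)>\Gamma(i/k)\}$ is determined by $S_1$. For $r\in\mathcal R$, apply (6) to a set attaining $\Psi(r,j)$. This shows that the event $E_r=\{\hat\Psi(r,j)\le i/k\}$ has probability at most $\delta/m^2$.

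The events $E_r$ increase with $r$. Their union over $\mathcal R$ is thus the union of an increasing sequence of them, and it also has probability at most $\delta/m^2$.

Now take a union bound over $i$ and $j$. With probability at least $1-\delta/4$, we have $\Psi(r,j)\le\Gamma(\hat\Psi(r,j))$ for all $r$ and all $j<k$; the case $\hat\Psi=1$ is trivial. Next, $R(f)\le\Psi(r,j_1)$ by (4), and $\hat\Psi(r,j_1)\le B_1$ for every $\lambda$ by Lemma 3. Hence $R(f)\le\Gamma(B_1)$. This also holds when $j_1=k$, because then $B_1\ge1$.

The same argument applies to $B_2$. Since $\min(B_1,B_2)\le B_{r,\lambda}(f)$ and $\Gamma$ is increasing, the claim follows. ∎

### A.4 Proof of Instance Optimality

We first compute the worst-case gap exactly. Call a family of labeled points *separated* if any two of its points with different labels are at distance greater than $2r$.

**Lemma 14.** *For a training set $T$ of size $j$,*

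$$\sup_{f\in\mathcal F_L}\big[R(f)-\lambda\hat R_{\gamma,j}(f)\big]=\max_{I:\ T\setminus I\text{ separated}}\Big[\nu(A_T(I))-\frac{\lambda|I|}j\Big].$$

*Moreover, for every $f\in\mathcal F_L$, the points of $T$ with margin greater than $\gamma$ are separated.*

*Proof.* Suppose $(z,c)$ and $(z',c')$ have margins greater than $\gamma$, with $c\ne c'$. Then

$$\rho_f(z',c)\le f_c(z')-f_{c'}(z')\le-\rho_f(z',c')<-\gamma.$$

Hence $L\|z-z'\|>2\gamma$, which proves the last statement. Taking $I$ to be the points of margin at most $\gamma$ and using (4) gives the inequality "$\le$".

Conversely, let $G=T\setminus I$ be separated, and let $G_c$ be its points with label $c$. Choose $r'>r$ such that points of $G$ with different labels are still more than $2r'$ apart. Define

$$f_c(z)=L\big(r'-\mathrm{dist}(z,G_c)\big)_+,$$

with $f_c=0$ if $G_c$ is empty. Then $\rho_f(\cdot,c)=f_c-g_c$, where $g_c(z)=L(r'-\mathrm{dist}(z,G\setminus G_c))_+$.

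We check that $f\in\mathcal F_L$. Both $f_c$ and $g_c$ are $L$-Lipschitz, and they are never positive at the same point. If $f_c(z)>0$ and $g_c(z')>0$, the triangle inequality gives

$$|\rho_f(z,c)-\rho_f(z',c)|=L\big(2r'-\mathrm{dist}(z,G_c)-\mathrm{dist}(z',G\setminus G_c)\big)\le L\|z-z'\|.$$

The same holds with $z$ and $z'$ exchanged. In every other case one of $f_c,g_c$ vanishes at both points, and the Lipschitz bound is immediate.

Every point of $G$ has margin $Lr'>\gamma$, so $\hat R_{\gamma,j}(f)\le|I|/j$. Every $(z,c)$ with $\mathrm{dist}(z,G_c)\ge r'$ is an error. As $r'\downarrow r$, these sets of errors increase to $A_T(I)$. This proves "$\ge$". ∎

The main step is a converse to (5). Composing two plans through $\nu$ would double the radius, so we construct a plan sequentially, following the idea of [9].

**Lemma 15.** *Under i.i.d. sampling, for $1\le n\le k$ and $\lambda\ge1$,*

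$$\mathrm{Def}_{k,\,\lambda k/n}\le\frac1n\sum_{j=k-n+1}^{k}u_{j,\lambda}.$$

*Proof.* Fix $T=(w_1,\dots,w_k)$. For each nonempty $F\subseteq T$, fix an optimal plan for $D_\lambda(\nu,\nu_F)$. Describe it by densities $a_{F,i}\ge0$, $i\in F$, with respect to $\nu$. Each $a_{F,i}$ vanishes at points that are not close to $w_i$, and

$$\sum_ia_{F,i}\le1,\qquad\int a_{F,i}\,d\nu\le\frac\lambda{|F|},\qquad\sum_i\int a_{F,i}\,d\nu=1-D_\lambda(\nu,\nu_F).$$

Set $q_{F,i}=\lambda^{-1}\int a_{F,i}\,d\nu$, so that $q_{F,i}\le1/|F|$.

Draw $\tilde T$, and independently a uniformly random ordered list of $n$ distinct indices of $\tilde T$. The listed points are i.i.d. with law $\nu$. Start with $F=T$ and process each listed point $\tilde w$ as follows.

1. With probability $a_{F,i}(\tilde w)/\lambda$, match $\tilde w$ to $i\in F$ and remove $i$ from $F$.
2. With the remaining probability, leave $\tilde w$ unmatched. Then remove one element of $F$, choosing $i$ with probability $(1/|F|-q_{F,i})/(1-\sum_{i'}q_{F,i'})$.

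If the last denominator is zero, step 2 has probability zero and the choice is arbitrary.

Given the earlier rounds, and averaging over $\tilde w$, each $i\in F$ is removed with probability exactly $1/|F|$. By induction, $F$ is always a uniformly random subset of $T$ of its current size. Let $d_j(T)$ be the average of $D_\lambda(\nu,\nu_F)$ over the subsets of size $j$. The expected number of matches is then

$$\frac1\lambda\sum_{j=k-n+1}^k\big(1-d_j(T)\big). \tag{7}$$

Let $P_{li}$ be the probability, given $\tilde T$, that its $l$-th point is matched to $i$. This vanishes unless the two points are close. Each $i$ is matched at most once, so $\sum_lP_{li}\le1$. Each $l$ is listed with probability $n/k$ and is then matched with probability at most $1/\lambda$, so $\sum_iP_{li}\le n/(k\lambda)$.

Consequently $\pi_{li}=\lambda P_{li}/n$ has row sums at most $1/k$ and column sums at most $\lambda/n$. It is a plan from $\nu_{\tilde T}$ to $\nu_T$ with capacity $\lambda k/n$. By (7), its expected mass is $1-\frac1n\sum_jd_j(T)$. Finally, average over $T$ and use $\mathbb Ed_j(T)=u_{j,\lambda}$. ∎

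*Proof of Theorem 8.* The lower bounds in (a) and (b) follow from Lemmas 14 and 3 together with (5).

An empirical measure is the average of its leave-one-out versions. The map $\beta\mapsto D_\lambda(\nu,\beta)$ is convex, since plans can be averaged, and the minimal margin loss is concave in the empirical measure. It follows that $u_{j,\lambda}$ is nonincreasing in $j$ and that $\eta_j$ is nondecreasing.

Let $T$ have size $j$, and let $I$ attain the maximum in Lemma 3 for $\alpha=\nu$. Let $I^*$ be the points of margin at most $\gamma$ for a minimizer of $\hat R_{\gamma,j}$ over $\mathcal F_L$. Then $T\setminus(I\cup I^*)$ is separated, and $A_T(I\cup I^*)\supseteq A_T(I)$. Using $I\cup I^*$ in Lemma 14 and taking expectations gives

$$u_{j,\lambda}\le\mathrm{Gap}_{j,\lambda}+\lambda\eta_j. \tag{8}$$

Part (b) follows from Lemma 15 with $n=k$, from (8), and from $\eta_j\le\eta_k$. For (c), Lemma 15 with $n=k-j$ and the monotonicity of $u$ give $\mathrm{Def}_{k,\lambda k/(k-j)}\le u_{j,\lambda}$. Then apply (8).

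For (a), let $\lambda=1$ and $G=T\setminus I$. Let $N_c$ be the set of points close to some point of $G_c$. These sets carry different labels and are therefore disjoint, so

$$D_1(\nu,\nu_T)=\sum_c\big(|G_c|/j-\nu(N_c)\big).$$

Each $G_c$ is separated, because it has a single label. The $c$-th summand equals the objective in Lemma 14 at the set $T\setminus G_c$. Hence $u_{j,1}\le K\,\mathrm{Gap}_{j,1}$, and Lemma 15 with $n=k$ completes the proof. ∎

*Proof of Corollary 9.* Write $m=2k$ and $\kappa=k/(k-j)$. The function $x+h(x)$ is the infimum of its affine majorants $\lambda x+b$ with $\lambda\ge1$ and $b\ge0$. Fix one of them.

The supremum defining $\mathrm{Gap}_{j,\lambda}$ is at most $b$ with probability at least $1-\delta$, and it is always at most $1$. Hence $\mathrm{Gap}_{j,\lambda}\le b+\delta$. By (2) and Theorem 8(c),

$$\mathbb EB_{r,\kappa\lambda}(f_S)\le\kappa\lambda t+b+\delta+\lambda\eta_j.$$

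If $\eta_j=0$, the right side is at most $\kappa(\lambda t+b)+\delta$. In general $\eta_j\le\eta_m\le t$, so it is at most $(\kappa+1)(\lambda t+b)+\delta$. Take the infimum over the majorants, and note that $\kappa=2$ when $m=4j$. ∎

### A.5 Proofs of Propositions 10–12

*Proof of Proposition 10.* We may assume that the sets $C_1,\dots,C_N$ are disjoint, with masses $q_i>0$. Transporting as much mass as possible within each set gives

$$\mathrm{Def}_{k,\lambda}\le\tau+\sum_i\mathbb E\big(\nu_{\tilde T}(C_i)-\lambda\nu_T(C_i)\big)_+.$$

The $i$-th difference has mean $-(\lambda-1)q_i$ and variance at most $(1+\lambda^2)q_i/k$. For $\lambda=1$, (3) bounds the sum by $\sum_i\sqrt{q_i/(2k)}\le\sqrt{N/(2k)}$. For $\lambda=2$, it bounds each term by $5/(4k)$. ∎

Under stratified sampling, the deficiency is the $p$-weighted average of the deficiencies of the individual classes at sizes $k_c$. In the next two proofs we therefore work with one class and write $n$ for its sample size.

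*Proof of Proposition 11.* Let $\Sigma$ be the support of $\nu_c$. Choose a maximal subset of $\Sigma$ with pairwise distances greater than $r_c/4$, and partition $\Sigma$ into the corresponding $N$ Voronoi cells. Each cell has diameter at most $r_c/2$ and contains a neighborhood of its center in $\Sigma$. All cells therefore have mass at least some $q>0$.

Call two cells adjacent if their closures meet. Points in equal or adjacent cells are close. The adjacency graph is connected because $\Sigma$ is.

Suppose $D_1(\nu_{\tilde T},\nu_T)>0$, and let $I$ attain the maximum in Lemma 3. Let $U$ be the union of the cells that meet $A_T(I)$, and let $U^+$ consist of $U$ and all adjacent cells. Every point of $T$ in $U^+$ is close to a point of $A_T(I)$, so it belongs to $I$. Hence $\nu_{\tilde T}(U)>\nu_T(U^+)$.

In particular $U$ is neither empty nor all of $\Sigma$, and connectedness gives $\nu_c(U^+)\ge\nu_c(U)+q$. For each fixed such $U$, Hoeffding's inequality bounds the probability of $\nu_{\tilde T}(U)>\nu_T(U^+)$ by $e^{-nq^2}$. The deficiency of the class is thus at most $2^Ne^{-nq^2}$.

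For the second claim, choose a coordinate with positive variance. The $\mathcal W_1$ distance is at least the absolute difference of the two sample means of that coordinate. The central limit theorem and Fatou's lemma give the result. ∎

*Proof of Proposition 12.* Center the sphere at the origin. Two of its points are close exactly when their inner product is nonnegative.

(a) Put weight $2/n^2$ on every close pair in $\tilde T\times T$. The expected total weight is $1$. Each row or column sum is $2/n^2$ times a $\mathrm{Bin}(n,1/2)$ variable. By (3), its expected excess over $1/n$ is at most $1/(2n^{3/2})$.

Removing the excess from all $2n$ rows and columns leaves a plan of expected mass at least $1-n^{-1/2}$. Summing over the classes gives $\sum_cp_c(p_ck)^{-1/2}\le\sqrt{K/k}$.

(b) The truncated cost equals $\min\{1,\sqrt{1-\langle z,z'\rangle}\}$, which is at least $1-\langle z,z'\rangle_+$. For a unit vector $z$ and a uniform $z'$, the standard bound $\mathbb Ee^{s\langle z,z'\rangle}\le e^{s^2/(2d)}$ holds. Hence $\mathbb E\max_{i\le k}\langle z,z_i\rangle_+\le\sqrt{2\log(k+1)/d}$. Each point pays at least the cost of reaching its nearest neighbor in the other sample, which proves the claim.

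(c) Let $A$ be a subset of the sphere with diameter at most $\sqrt2$. The cone $\{tz:z\in A,\ 0\le t\le1\}$ also has diameter at most $\sqrt2$, since all inner products in it are nonnegative. Its volume is $\nu_c(A)$ times that of the unit ball. By the isodiametric inequality, this volume is at most that of a ball of radius $1/\sqrt2$. Thus $\nu_c(A)\le2^{-d/2}$. ∎

## Appendix B: The Hypotheses of the $k$-Variance Bound

The statement in [5] mentions i.i.d. sampling and uses the Lipschitz constants of each individual $f$. Its proof samples each class separately and uses constants common to the hypothesis class. The following two examples explain why we compare with the latter reading.

**Class proportions.** Let the $K$ classes be equally likely, distinct point masses, so that all $k$-variances vanish. Sample i.i.d. A predictor can err on exactly the under-represented classes and have large margin on the others. Then $R-\hat R_{\gamma,m}=\sum_c(p_c-m_c/m)_+$.

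As $m\to\infty$ and then $K\to\infty$, this sum is $(1+o_P(1))\sqrt{K/(2\pi m)}$, which violates (1). In Theorem 4, the i.i.d. deficiency accounts for this imbalance.

**Constants chosen after sampling.** Let the classes be equally likely, and let class $c$ be uniform on $\{Mc,Mc+1\}\subset\mathbb R$, where $M\ge3$. Let $\phi(\mathcal X)$ consist of these $2K$ points. Take $m_c=2$ and $\gamma=1$, so that $\mathrm{Var}_2(\nu_c)=3/8$.

Set $f_c=0$ on class $c$ and $f_c=-1.1$ elsewhere. Whenever the two training points of a class $c\ge2$ coincide, raise $f_1$ to $0$ at the unseen point of that class. All training margins then equal $1.1$, while $R(f)\to1/4$ in probability as $K\to\infty$.

The margin has Lipschitz constant at most $1.1$ for the modified classes and for class $1$, and at most $2.2/(M-1)$ for the others. With these constants, the right side of (1) is asymptotically at most $\frac12\cdot1.1\cdot\frac38+O(1/M)$. This is less than $1/4$ for large $M$.
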